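# A duality-free proof of the 3-approximation for the metric multilevel facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabor and van Ommeren proved that for the metric uncapacitated multilevel facility location problem, with any number of levels, one can find in polynomial time a solution of cost at most 3 times the value of an LP-relaxation of polynomial size. We give a short proof of this theorem that uses neither LP duality nor randomization. We keep the known clustering scheme, and replace the dual program and complementary slackness by a single perturbation of the primal optimum. The same perturbation shows that every feasible solution of the relaxation, optimal or not, can be rounded at a loss of a factor of at most 3.

*Key words:* facility location, approximation algorithms, LP-rounding

## 1 Introduction

Facility location problems ask for the best trade-off between the cost of opening facilities and the cost of reaching them from a given set of demand points. They are among the standard examples of the design of approximation algorithms by LP-rounding [17].

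The subject of this paper is the metric *multilevel facility location problem* (MFLP). An instance consists of a set $D$ of demand points and a set $F$ of facilities, partitioned into nonempty levels $V_1,\dots,V_n$. The number $n$ is part of the input. Facility $i$ has opening cost $f_i\ge 0$ and unlimited capacity. The transportation costs $c$ on $D\cup F$ are nonnegative and symmetric, and they satisfy the triangle inequality. All data are rational. A *path* is a tuple $p=(i_1,\dots,i_n)\in V_1\times\dots\times V_n$, and for $k\in D$ we write

$$c_{kp}=c_{ki_1}+\sum_{l=1}^{n-1}c_{i_li_{l+1}},\qquad f_p=\sum_{i\in p}f_i .$$

A solution opens some facilities and assigns every $k\in D$ to a path $p$ of open facilities, at cost $c_{kp}$. The sum of the opening and assignment costs is to be minimized.

The case $n=1$ is the uncapacitated facility location problem (UFLP). Its first constant guarantee, due to Shmoys, Tardos and Aardal [16], was lowered in a long series of papers, among them [9], [5] and [15]. A recent preprint of Hajiaghayi, Mahdian and Mirrokni [13], which builds on new rounding methods for the $k$-median problem, reaches the hardness threshold $1.463\ldots$ of Guha and Khuller [12].

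For arbitrary $n$, Aardal, Chudak and Shmoys [1] obtained the guarantee 3 by extending an algorithm of Chudak and Shmoys [9] to a linear program with a variable for every demand point and path. Gabor and van Ommeren [11] obtained the same guarantee from a linear program of polynomial size. Combinatorial algorithms achieve 6 [4] and 3.27 [2]. For each fixed $n$, Byrka and Rybicki [8] and Byrka, Li and Rybicki [7] get below 3, but the size of their linear program is exponential in $n$ and their guarantees tend to 3 as $n$ grows. To our knowledge, 3 is still the best constant for arbitrary $n$. Krishnaswamy and Sviridenko [14] proved a hardness bound of 1.61.

The contribution of this paper is a simpler proof of the main result of [11], in its deterministic form. The simplest earlier proofs that we know, [1] and [11], follow the argument of [9] (see [17, Section 5.8] for a textbook account when $n=1$). They set up the dual program and compute an optimal dual solution. Complementary slackness bounds the length $R_k$ of the longest path used by demand point $k$ by a dual variable, and strong duality evaluates the sum of these variables. A random path is then opened in each cluster, and finally the algorithm is derandomized.

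The dual is needed there only for the conclusion that $\sum_k R_k$ is at most the LP value, and this has a direct explanation. *Multiply an optimal solution by $1+\varepsilon$, and let every demand point remove its surplus $\varepsilon$ from its longest path. The result is feasible, so it is not cheaper than the optimum.* With this observation the dual disappears from both the algorithm and the analysis. What remains is one averaging inequality per cluster. The only fact about linear programming that the proof uses is that an optimal solution can be computed in polynomial time.

We have not seen this perturbation used for facility location, although the inequality it gives is implicit in [1], [9] and [11]. The other ingredients are known. The clustering scheme and its estimate come from [9] and [1], and taking the cheapest path for each cluster is the derandomization described in [11]. Ordering demand points by average plus maximum distance appears in [5] and [6]. Dual-free analyses are also known, but those we are aware of control the maximum distance by filtering out distant facilities. Filtering alone gives 3.16 in [16], and the analysis of the UFLP in [6] relies in addition on opening facilities independently at random.

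Section 2 recalls the relaxation of [11] and proves the inequality. Section 3 presents the algorithm and proves the theorem; it ends with three supplements on which the proof does not depend. Section 4 concludes.

## 2 On the LP-relaxation of the MFLP and its optimal solutions

In the formulation of [11], $y_i$ stands for opening facility $i$, $x_{ki}$ for assigning $k$ to $i\in V_1$, and $z_{kij}$ for the use of the edge $(i,j)\in V_l\times V_{l+1}$ by $k$. Put

$$c(x,z)=\sum_{k\in D}\Big(\sum_{i\in V_1}c_{ki}x_{ki}+\sum_{l=1}^{n-1}\sum_{(i,j)\in V_l\times V_{l+1}}c_{ij}z_{kij}\Big),\qquad f(y)=\sum_{i\in F}f_iy_i .$$

The relaxation is shown in Figure 1. For $n=1$, constraints (2), (3) and (5) are absent.

$$
\begin{aligned}
\text{minimize}\quad & c(x,z)+f(y)\\
\text{subject to}\quad & \sum_{i\in V_1}x_{ki}=1, && k\in D, && (1)\\
& \sum_{j\in V_2}z_{kij}=x_{ki}, && k\in D,\ i\in V_1, && (2)\\
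& \sum_{j\in V_{l+1}}z_{kij}=\sum_{j\in V_{l-1}}z_{kji}, && k\in D,\ i\in V_l,\ 2\le l\le n-1, && (3)\\
& x_{ki}\le y_i, && k\in D,\ i\in V_1, && (4)\\
& \sum_{j\in V_{l-1}}z_{kji}\le y_i, && k\in D,\ i\in V_l,\ 2\le l\le n, && (5)\\
& x,y,z\ge 0 .
\end{aligned}
$$

Figure 1: The linear program $(\mathbf P_{LP})$

Let $C_{LP}$ be the value of $(\mathbf P_{LP})$ and $C_{OPT}$ the optimal cost of the MFLP. Every solution of the MFLP gives a feasible 0–1 vector of the same cost, so $C_{LP}\le C_{OPT}$.

Constraints (1)–(3) describe a unit flow for each demand point, and it is convenient to split this flow into paths. A *path solution* $(\lambda,y)$ consists of a vector $y$ and weights $\lambda_{kp}\ge 0$ such that

$$\sum_p\lambda_{kp}=1\quad\text{and}\quad\sum_{p\ni i}\lambda_{kp}\le y_i\qquad\text{for all }k\in D,\ i\in F. \tag{6}$$

Its cost is $f(y)+\sum_{k,p}\lambda_{kp}c_{kp}$. Only the positive weights are stored. The first lemma is the usual flow decomposition [10], proved here for completeness.

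**Lemma 1** *a) Every path solution yields a feasible solution of $(\mathbf P_{LP})$ of the same cost.*

*b) Every rational feasible solution of $(\mathbf P_{LP})$ can be converted in polynomial time into a path solution of the same cost, with polynomially many positive weights.*

**Proof.** a) Let $x_{ki}$ be the total weight that $k$ puts on paths starting at $i$, and $z_{kij}$ the total weight it puts on paths containing the edge $(i,j)$. The cost is unchanged. Both sides of (2) and (3), and the left sides of (4) and (5), equal $\sum_{p\ni i}\lambda_{kp}$. So (2) and (3) hold, while (1), (4) and (5) are the same as (6).

b) Fix $k$. If some $x_{ki}$ is positive, (2) and (3) let us continue from $i$ to level $n$ along positive variables. Give this path the smallest of its $n$ variables as its weight, and subtract the weight from these variables. This preserves (2), (3) and nonnegativity, and turns a positive variable into zero. Repeat until all $x_{ki}$ vanish. By (2) and (3), all $z_{kij}$ then vanish too. Hence the weights reproduce the original $x$ and $z$ as in a), and the claim follows. ■

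Given a path solution, let $P_k=\{p:\lambda_{kp}>0\}$. The average and the largest length of the paths used by $k$ are

$$C_k=\sum_{p\in P_k}\lambda_{kp}c_{kp},\qquad R_k=\max_{p\in P_k}c_{kp}.$$

The next lemma takes the place of the dual program.

**Lemma 2** *Every path solution of cost $C_{LP}$ satisfies $\sum_{k\in D}R_k\le C_{LP}$.*

**Proof.** For each $k$, choose $q_k\in P_k$ of length $R_k$, and let $\varepsilon=\min_k\lambda_{kq_k}>0$. Multiply $\lambda$ and $y$ by $1+\varepsilon$, and then subtract $\varepsilon$ from each $\lambda_{kq_k}$. The new weights are nonnegative and satisfy (6) with the new $y$. By Lemma 1a) the new cost is at least $C_{LP}$, that is,

$$(1+\varepsilon)C_{LP}-\varepsilon\sum_{k\in D}R_k\ \ge\ C_{LP}. \qquad ■$$

## 3 A deterministic 3-approximation algorithm for the MFLP

The *neighborhood* $N(k)$ of a demand point $k$ is the set of all facilities that lie on a path of $P_k$.

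**Approximation algorithm**

- Solve $(\mathbf P_{LP})$ and convert the optimum into a path solution $(\lambda,y)$. Set $U=D$.
- While $U\neq\emptyset$:
  - Take as the next *center* a point $k\in U$ for which $C_k+R_k$ is minimal. Its *cluster* is $Cl_k=\{k'\in U: N(k')\cap N(k)\ne\emptyset\}$.
  - Find the path $p\in P_k$ that minimizes $f_p+\sum_{k'\in Cl_k}c_{k'p}$. Call this minimum the *cost of the cluster*.
  - Open the facilities of $p$, assign the points of $Cl_k$ to $p$, and remove these points from $U$.

Since $k\in Cl_k$, the algorithm stops after at most $|D|$ rounds and the clusters partition $D$. By Lemma 1b), the running time is polynomial.

**Lemma 3** *The cost of the cluster with center $k$ is at most*

$$B_k=\sum_{i\in N(k)}f_iy_i+\sum_{k'\in Cl_k}(C_{k'}+2R_{k'}).$$

**Proof.** Let $k'\in Cl_k$ and $i\in N(k')\cap N(k)$. Facility $i$ lies on a path of $P_{k'}$ and on a path of $P_k$, so the triangle inequality gives $c_{k'i}\le R_{k'}$ and $c_{ki}\le R_k$. Consequently, every path $p$ satisfies

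$$c_{k'p}\le c_{k'k}+c_{kp}\le R_{k'}+R_k+c_{kp}.$$

The minimum over $P_k$ is at most the average with weights $\lambda_{kp}$. By (6), this average satisfies

$$\sum_{p\in P_k}\lambda_{kp}\Big(f_p+\sum_{k'\in Cl_k}c_{k'p}\Big)\ \le\ \sum_{i\in N(k)}f_iy_i+\sum_{k'\in Cl_k}(R_{k'}+R_k+C_k). \tag{7}$$

Finally, $R_k+C_k\le R_{k'}+C_{k'}$ for all $k'\in Cl_k$, by the choice of $k$. ■

**Theorem 4** *For every instance of the metric MFLP, with any number of levels, the algorithm finds in deterministic polynomial time a solution of cost at most $3C_{LP}\le 3C_{OPT}$.*

**Proof.** Once $k$ has been a center, no point whose neighborhood meets $N(k)$ is left in $U$. The centers therefore have pairwise disjoint neighborhoods. By Lemma 3, the solution costs at most

$$\sum_{k\text{ center}}B_k\ \le\ f(y)+\sum_{k\in D}C_k+2\sum_{k\in D}R_k. \tag{8}$$

The first two terms on the right add up to $C_{LP}$, and by Lemma 2 the last one is at most $2C_{LP}$. ■

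This completes the proof of the main result. We add three supplements.

**Rounding a solution that is not optimal.** Complementary slackness requires an exact optimum. The perturbation does not, because it improves any solution for which the inequality fails. So $(\mathbf P_{LP})$ may also be solved approximately.

**Proposition 5** *For the metric MFLP, every rational feasible solution of $(\mathbf P_{LP})$ of cost $T$ can be rounded in deterministic polynomial time to a solution of cost at most $3T$.*

**Proof.** Pass to a path solution. Optimality was not used for (8), so we are done if $\sum_kR_k\le T$. Otherwise, choose $q_k$ and $\varepsilon$ as in Lemma 2. We have $\varepsilon<1$, since $\varepsilon=1$ would give $\sum_kR_k=\sum_kC_k\le T$. Subtract $\varepsilon$ from each $\lambda_{kq_k}$, and divide $\lambda$ and $y$ by $1-\varepsilon$. The result is a path solution with fewer positive weights and with cost

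$$\frac{T-\varepsilon\sum_kR_k}{1-\varepsilon}<T.$$

After polynomially many such steps, $\sum_k R_k$ is at most the current cost, and (8) gives the claim.

To see that the numbers stay small, write the weights as $a_{kp}/M$ with integers $a_{kp}$ and $M$. A step subtracts the same integer from $M$ and from every $a_{kq_k}$, and it leaves $My$ unchanged. ■

**The randomized algorithm of Gabor and van Ommeren.** Theorem 7 of [11] is stated for a particular randomized algorithm, and (7) covers that algorithm too. It orders the demand points by $C_k+v_k$, where the $v_k$ are optimal dual variables for (1), so that $\sum_kv_k=C_{LP}$. A center $k$ opens the path of a random walk, which starts at $i\in V_1$ with probability $x_{ki}$ and moves from $i$ to $j$ with probability proportional to $z_{kij}$.

By (2), (3) and induction on the level, the walk uses the edge $(i,j)$ with probability $z_{kij}$. Its path probabilities $\lambda_{kp}$ thus form, with $y$, a path solution of cost $C_{LP}$. The left side of (7) is then the expected cost of the cluster.

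Now subtract a small $\varepsilon>0$ from $\lambda_{kq_k}$ for a single $k$. This gives a feasible solution of the program in which the right side of (1) for this $k$ is $1-\varepsilon$. Weak duality yields $C_{LP}-\varepsilon R_k\ge C_{LP}-\varepsilon v_k$, so $R_k\le v_k$. The proof of Lemma 3 uses the $R_k$ only as upper bounds on path lengths, and so it remains valid with $v_k$ in their place. Hence (8) bounds the expected cost by $3C_{LP}$. Duality enters here only because this algorithm is defined in terms of it.

**Rounding without reading the costs.** If randomization is allowed, even the ordering can be dropped. Start from a path solution of cost $C_{LP}$. Choose each center $k$ uniformly at random from $U$, as in the pivot algorithm for correlation clustering [3], and open the path $p$ with probability $\lambda_{kp}$.

Put $w_k=C_k+R_k$. By (7), given $U$ and $k$, the expected cost of the cluster is at most

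$$B_k+\sum_{k'\in Cl_k}(w_k-w_{k'}).$$

The last sum has mean zero over $k\in U$: the relation $N(k)\cap N(k')\ne\emptyset$ is symmetric, so the terms for $(k,k')$ and $(k',k)$ cancel. Since (8) holds for every sequence of centers, the expected total cost is again at most $3C_{LP}$.

## 4 Conclusions

The guarantee 3 for the metric MFLP, measured against a relaxation of polynomial size, follows from flow decomposition, one perturbation of the optimum and one average per cluster. The perturbation does not use the metric. It needs only that a solution can be scaled and that removing flow never violates an opening constraint, so it may shorten the analysis of other uncapacitated location problems as well. We do not improve the guarantee, and to our knowledge it remains open whether a constant below 3 can be achieved when the number of levels is part of the input.
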